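# How many charts does an autoencoder need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-chart autoencoder consists of $q$ encoder–decoder pairs with $d$-dimensional latent spaces, and each input is handled by one pair. Such models are used because a single pair with $d=k$ cannot reconstruct a closed $k$-dimensional data manifold. An exact atlas can require $k+1$ charts, which raises the question of how many are needed when the error only has to be small. We show that the answer is two, for every closed manifold and every sufficiently small uniform error. We also treat latent dimensions below $k$. For odd $d$, every $k$-dimensional manifold or polyhedron needs $2k/(d+1)$ charts, up to an additive logarithm, and the worst case is exactly $\lceil 2(k+1)/(d+1)\rceil$. For even $d$ our bounds differ by a further factor $1+1/d$. The lower bound is asymptotically twice the classical one, and it holds even for a cube. The proofs use Morse theory and a simultaneous version of the Borsuk–Ulam theorem.

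## 1 Introduction

High-dimensional data are often modelled as samples from a compact submanifold $K\subseteq\mathbb R^n$ of much smaller dimension $k$. An autoencoder looks for coordinates on $K$ by learning continuous maps $F\colon\mathbb R^n\to\mathbb R^d$ and $G\colon\mathbb R^d\to\mathbb R^n$ with $G(F(x))\approx x$.

Kvalheim and Sontag (2024) explained what is possible when $d=k$. Using Morse theory, they showed that the error can be made uniformly small outside a subset of arbitrarily small measure. They also showed that this subset cannot be dispensed with. If $K$ is closed (compact and without boundary), the maximal error is at least the **reach** $r_K>0$. This is the largest number such that all points at smaller distance from $K$ have a unique nearest point in $K$.

The usual remedy is to use several autoencoders, called charts or experts (Schonsheck et al., 2019; Floryan and Graham, 2022; Alberti et al., 2024). A **$(q,d)$-autoencoder** consists of continuous maps $F_i\colon\mathbb R^n\to\mathbb R^d$ and $G_i\colon\mathbb R^d\to\mathbb R^n$ for $i=1,\dots,q$. Its **error** on $K$ is
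$$\max_{x\in K}\ \min_{i\le q}\ \lambda_i(x),\qquad \lambda_i(x):=\|G_i(F_i(x))-x\|.$$
Let $q(K,d)$ be the least $q$ for which this error can be made arbitrarily small. Throughout, $k,d,q\ge1$.

How large is $q(K,d)$? The number of charts has so far been studied through exact atlases, most recently by Paluzo-Hidalgo and Ike (2026, §5). For closed manifolds, the known bounds are
$$2\le q(K,k)\le k+1.$$
For exact atlases, $k+1$ cannot be improved. If $K=\mathbb{RP}^k$ with $k$ even, the orientation class $w_1$ vanishes on each chart while $w_1^k\ne0$, so $k+1$ charts are necessary (see Berstein, 1968; Hopkins, 1989). One might therefore expect complicated manifolds to need many autoencoders. They do not.

Call a class of continuous maps **universal** if its members approximate every continuous map uniformly on compact sets. Feedforward networks with the usual activations are universal.

**Theorem 1.** *Let $K\subseteq\mathbb R^n$ be a finite disjoint union of compact smooth submanifolds, with or without boundary, of dimension at most $k$. For every $\varepsilon>0$ there is a $(2,k)$-autoencoder with error less than $\varepsilon$ on all of $K$. Its maps may be taken from any universal classes. In particular, $q(K,k)=2$ for every closed $k$-dimensional submanifold $K$.*

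With more charts, the latent dimension can drop below $k$. The next theorem gives the rate of exchange. Let $\alpha(m)$ be the number of ones in the binary expansion of $m$, and let $B^k$ be the closed unit ball of $\mathbb R^k$. Say that $K$ **contains a $k$-disk of radius $r$** if some continuous $\iota\colon B^k\to K$ satisfies $\|\iota(x)-\iota(y)\|\ge r\|x-y\|$. Every $k$-dimensional polyhedron or smooth submanifold contains such a disk with $r>0$.

**Theorem 2.** *Let $K\subseteq\mathbb R^n$ be a compact polyhedron or compact smooth submanifold (with or without boundary) of dimension $k$, and let $m=\lfloor (k-1)/(d+1)\rfloor$. Then*
$$2m-\alpha(m)+1\ \le\ q(K,d)\ \le\ \left\lceil\frac{k+1}{\lceil d/2\rceil}\right\rceil .$$
*If $m\geq 1$ and $K$ contains a $k$-disk of radius $r$, then every $(q,d)$-autoencoder with $q\le 2m-\alpha(m)$ has error at least $r/(2m-1)$.*

**Remark 1.** For odd $d$ the upper bound is at most $2m+3$. Thus the dimension of $K$ determines $q(K,d)$ to within $2+\log_2(m+1)$, whatever the topology of $K$. Theorem 3 below shows that the upper bound is attained for every $k$ and every odd $d$.

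**Remark 2.** The ordinary Borsuk–Ulam theorem gives $q(d+1)\ge k+1$ (see §5). Theorem 2 improves this to $q(d+1)\ge(2-o(1))k$ as $k/d\to\infty$. A cube can be encoded by one chart with $k$ latent variables, but dividing the task among many small charts takes about $2k$, counting one gate per chart.

**Remark 3.** Our error assigns each input to its best chart, a rule that can be evaluated from the input. The lower bounds therefore hold for every routing rule, continuous or not.

Theorem 1 is proved in §2 and Theorem 2 in §3. Examples are in §4, and §5 shows that the upper bounds are sharp. Earlier work and remaining questions are discussed in §6. The appendix states the standard facts (A1)–(A8) used in the proofs.

## 2 Proof of Theorem 1

Kvalheim and Sontag use a Morse function to confine the topology of $K$ to a set of small measure. They position this set by a diffeomorphism and then discard it. We use the same two tools to confine the obstruction to a set of small *diameter*. Such a set need not be discarded, because confusing two of its points causes only a small error.

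We first reduce the problem to finding maps with small fibers (Lemma 1) on subcomplexes of a fine subdivision (Lemma 2). This already settles odd $k$. For $k=2j$, we construct a fine discrete Morse function with critical cells at prescribed places (Lemma 3) and split $K$ at the middle dimension. Each half maps to $\mathbb R^{2j}$ with double points only in critical cells (Lemma 4). Finally, we move all the critical cells into one small ball.

An **$\varepsilon$-map** is a continuous map whose fibers have diameter less than $\varepsilon$. A compact metric space has **property $P(q,d)$** if, for every $\varepsilon>0$, it is a union of $q$ closed sets that each admit an $\varepsilon$-map to $\mathbb R^d$. This property passes to closed subsets. It is preserved by homeomorphisms, by uniform continuity. It is also preserved by finite disjoint unions, since the images can be translated apart.

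**Lemma 1.** *If a compact set $K\subseteq\mathbb R^n$ has property $P(q,d)$, then it has $(q,d)$-autoencoders of arbitrarily small error, with maps from any universal classes.*

*Proof.* Let $f\colon A\to\mathbb R^d$ be an $\varepsilon$-map on one of the $q$ closed sets. By compactness there is $\eta>0$ such that $\|f(x)-f(y)\|<\eta$ implies $\|x-y\|<\varepsilon$. Cover $f(A)$ by open $\eta$-balls centered at $f(y_1),\dots,f(y_p)$. Choose continuous functions $\psi_l\ge0$ supported in these balls with $\sum_l\psi_l=1$ on $f(A)$.

Put $G=\sum_l\psi_l\,y_l$, and let $F$ be a continuous extension of $f$ to $\mathbb R^n$. For $x\in A$, the point $G(F(x))$ is a convex combination of points within $\varepsilon$ of $x$. Hence $\max_{x\in A}\|G(F(x))-x\|<\varepsilon$. This strict inequality survives close enough uniform approximation of $F$ on $A$ and of $G$ on a compact neighborhood of $F(A)$. ∎

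The next lemma is the classical local join construction (Gromov, 1988; Balitskiy and Berdnikov, 2020, §2).

**Lemma 2.** *Let $X$ be a finite polyhedral complex with a compatible metric in which all cells have diameter less than $\eta$. Partition its cells into classes $\mathcal S_1,\dots,\mathcal S_q$. Let $Y_i$ be the subcomplex of the barycentric subdivision spanned by the barycenters of the cells in $\mathcal S_i$. If each $Y_i$ admits a $\delta$-map to $\mathbb R^d$, then $X$ is a union of $q$ closed sets admitting $(\delta+2\eta)$-maps to $\mathbb R^d$.*

*Proof.* Let $w_i(x)$ be the sum of the barycentric coordinates of $x$ at the vertices of $Y_i$. The closed sets $A_i=\{w_i\ge1/q\}$ cover $X$. Deleting the other coordinates and dividing by $w_i$ gives a continuous map $A_i\to Y_i$. It moves each point within one closed cell, hence by less than $\eta$. Compose it with the given $\delta$-map. ∎

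**Corollary 1.** *A compact polyhedron of dimension at most $k$ has property $P(q,d)$ whenever $k+1\le q\lceil d/2\rceil$.*

*Proof.* Let $c=\lceil d/2\rceil$. Split $\{0,\dots,k\}$ into $q$ sets of at most $c$ elements, and classify the cells of a fine triangulation by dimension accordingly. Then $\dim Y_i\le c-1$. By (A2), $Y_i$ embeds in $\mathbb R^{2c-1}\subseteq\mathbb R^d$. ∎

For $q=2$ and $d=k=2j$, this falls one dimension short. We will share the $j$-cells between the two charts according to a Morse function.

A **Morse ordering** of a finite regular cell complex is a partition of its cells into a sequence of blocks, such that the union of each initial segment is a subcomplex. Each block is either a single cell, called **critical**, or a pair consisting of a cell and one of its codimension-one faces. This is a form of the discrete Morse theory of Forman (1998), whose bisection argument we use next.

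**Lemma 3.** *Every finite simplicial complex $T$ in a Euclidean space has arbitrarily fine polyhedral subdivisions with Morse orderings in which each closed critical cell contains the barycenter of a simplex of $T$.*

*Proof.* **Step 1 (setup).** Begin with all simplices of $T$ critical, listed by increasing dimension. Slicing by finitely many hyperplanes makes the cells as small as we like. Slice by a hyperplane $H$ one cell at a time, in order of increasing dimension. One such operation replaces a convex cell $e$ having points on both sides of $H$ by its halves $e^+,e^-$ and by $e^0=e\cap H$. At that moment, each open cell of $\partial e$ lies either in $H$ or strictly on one side of it. It suffices to carry the Morse ordering through this operation.

**Step 2 (naming the halves).** If $e$ is critical, let $e^+$ be a closed half containing the relevant barycenter. If $e$ is paired with a face $\tau$ of $e$, then $\tau\not\subseteq H$ because $\dim(\partial e\cap H)=\dim e-2$. In this case let $e^+$ be the half containing $\tau$. Otherwise name the halves arbitrarily.

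**Step 3 (the new ordering).** Insert the pair $\{e^0,e^-\}$ just before the block of $e$, and replace $e$ by $e^+$ in that block. All cells of $\partial e$, except possibly $\tau$, come before the inserted pair, and $\tau$ is not a face of $e^-$. So the initial segment ending with the inserted pair is a subcomplex. Every other initial segment has the same underlying closed set as before. ∎

An **expansion** of dimension $j$ attaches a piecewise linear (PL) $j$-ball to a polyhedron along a PL $(j-1)$-ball in its boundary. Steps 1 and 2 of the next proof recover the known fact that such expansions preserve embeddability in $\mathbb R^{2j}$ (see Adiprasito and Benedetti, 2014).

**Lemma 4.** *Let $j\ge1$. Let $P$ be obtained from a compact polyhedron $Q$ of dimension at most $j-1$ by finitely many expansions of dimension $j$. Let $Y=P\cup C_1\cup\dots\cup C_p$, where the $C_l$ are PL $j$-balls with disjoint interiors and $C_l\cap P=\partial C_l$. Then there is a continuous $f\colon Y\to\mathbb R^{2j}$ such that any two distinct points with the same image both lie in $C_1\cup\dots\cup C_p$.*

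*Proof.* **Step 1 (collars).** Let $Z\subseteq\mathbb R^{2j}$ be a compact polyhedron of dimension at most $j$, and let $B\subseteq Z$ be a subpolyhedron of dimension at most $j-1$. We claim that the inclusion of $B=B\times\{0\}$ extends to a PL embedding of $B\times[0,1]$ that meets $Z$ only in $B$.

Triangulate the pair $(Z,B)$. Choose a point $w$ outside every proper affine subspace of the form $\operatorname{aff}(\tau\cup\sigma)$, with $\tau$ a simplex of $B$ and $\sigma$ a simplex of $Z$. Two simplices of $B$ span at most $2j-1$ dimensions. So no ray from $w$ meets $B$ twice, and the cone $w*B$ is embedded.

If $\operatorname{aff}(\tau\cup\sigma)$ is proper, then $(w*\tau)\setminus\tau$ misses $\sigma$. Otherwise $\operatorname{aff}(w*\tau)$ and $\operatorname{aff}(\sigma)$ are $j$-planes that together span $\mathbb R^{2j}$, so they share at most one point. Hence the cone meets $Z$ in $B$ and finitely many other points. Truncating it close to $B$ proves the claim.

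**Step 2 (embedding $P$).** Embed $Q$ by (A2). Suppose that one stage of the construction is PL embedded and that the next ball is attached along $B$. By (A3), this ball is PL homeomorphic to $B\times[0,1]$ by a map fixing $B$. Step 1 therefore extends the embedding. By induction we may regard $P$ as a polyhedron in $\mathbb R^{2j}$.

**Step 3 (the remaining balls).** By (A4), $\mathbb R^{2j}\setminus P$ is homotopy equivalent to $\mathbb R^{2j}\setminus Q$. By (A2), every map $S^{j-1}\to\mathbb R^{2j}\setminus P$ therefore extends over the $j$-ball within $\mathbb R^{2j}\setminus P$.

Map a collar of $\partial C_l$ in $C_l$ by Step 1, with $Z=P$ and $B=\partial C_l$. Its inner boundary sphere avoids $P$, so the map extends over the rest of $C_l$ while avoiding $P$. The resulting $f$ is injective on $P$ and sends the interiors of the $C_l$ into the complement of $f(P)$. ∎

*Proof of Theorem 1.* **Step 1 (reductions).** By Lemma 1 it suffices to prove $P(2,k)$ for each component of $K$. A component with boundary is a closed subset of its double. So we may assume that $K$ is a closed connected manifold, with any compatible metric. By (A1) and Corollary 1, only the case $\dim K=k=2j$ remains.

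**Step 2 (gathering the critical cells).** Fix $\varepsilon>0$. By (A1) there is a homeomorphism from a combinatorial manifold $T$ to $K$ that sends the barycenters of all simplices into a set of diameter less than $\varepsilon$. Use it to pull back the metric of $K$. Apply Lemma 3 to obtain a subdivision $X$ whose cells have diameter less than $\varepsilon$ in this metric. The union of the critical cells then has diameter less than $3\varepsilon$.

**Step 3 (the first chart).** Let $\mathcal S_1$ consist of the cells of dimension less than $j$, the $j$-cells paired with $(j-1)$-cells, and the critical $j$-cells. This class is closed under taking faces, so $Y_1$ is the union of its cells.

Let $Q$ be the $(j-1)$-skeleton with the open $(j-1)$-cells that are paired with $j$-cells removed. Add these pairs $\{\tau,\sigma\}$ in the order of the blocks. Each $j$-cell $\sigma$ is attached along $\partial\sigma\setminus\operatorname{int}\tau$, which is a ball by (A3). Adding the critical $j$-cells completes $Y_1$. Lemma 4 gives a $3\varepsilon$-map $Y_1\to\mathbb R^{2j}$.

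**Step 4 (the second chart).** The remaining class $\mathcal S_2$ consists of the cells of dimension greater than $j$ and the $j$-cells paired with $(j+1)$-cells. Any cell with a face in $\mathcal S_2$ belongs to $\mathcal S_2$, so $Y_2$ is the union of the corresponding dual cells (A5).

Duality reverses incidence, so reversing the order of the blocks gives a Morse ordering of the dual complex. In that complex, $Y_2$ consists of the cells of dimension less than $j$ and the $j$-cells paired with $(j-1)$-cells. Step 3 applies, now without critical $j$-cells, and embeds $Y_2$ in $\mathbb R^{2j}$.

**Step 5 (conclusion).** By Lemma 2, $K$ is a union of two closed sets admitting $5\varepsilon$-maps to $\mathbb R^k$. This proves $P(2,k)$. When $K$ is a closed $k$-dimensional submanifold, a single chart has error at least $r_K>0$ (Kvalheim and Sontag, 2024, Theorem 2). Hence $q(K,k)=2$. ∎

## 3 Proof of Theorem 2

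The upper bound is Corollary 1 together with Lemma 1. For the lower bound we need one input on which every chart fails.

The Borsuk–Ulam theorem finds two distant points that all charts confuse, which is more than is needed. It is enough to find one point $x$ that each chart confuses with *some* distant point. The next lemma uses this freedom to satisfy almost $2k$ equations in dimension $k$. Its case $L=1$ is the Borsuk–Ulam theorem.

**Lemma 5.** *Let $D_1,\dots,D_L$ be positive integers with $2^{i-1}D_i\le k-1$, and let $\Phi_i\colon B^k\to\mathbb R^{D_i}$ be continuous. Then there are $x,y_1,\dots,y_L\in B^k$ such that*
$$\Phi_i(x)=\Phi_i(y_i)\quad\text{and}\quad\|x-y_i\|\ge\frac{2}{2^L-1}\qquad(i=1,\dots,L).$$

The proof looks for $2^L$ points, indexed by the vertices of a cube, such that $\Phi_i$ agrees across every edge in direction $i$. We count solutions modulo two for an explicit model of these equations.

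*Proof.* **Step 1 (the parameter space).** Let $\Gamma=\mathbb Z_2^L$, with basis $s_1,\dots,s_L$. Put
$$E_i=\mathbb R\oplus\bigoplus_{a\in\{\pm1\}^{i-1}}\mathbb R^{D_i}.$$
Since $\dim E_i=1+2^{i-1}D_i\le k$, we may regard each $E_i$ as a subspace of $\mathbb R^k$. Let $M$ be the set of tuples $u=(u_1,\dots,u_L)$, where $u_i$ maps $\Gamma$ to the unit sphere of $E_i$ and
$$u_i(g+s_i)=-u_i(g),\qquad u_i(g+s_l)=u_i(g)\quad\text{for }l<i.\tag{1}$$
Each $u_i$ is determined by $2^{L-i}$ freely chosen values. So $M$ is a product of spheres, of dimension $2^{L-1}\sum_iD_i$.

The group $\Gamma$ acts on $M$ by translating the argument. This action is free: if $i$ is the last nonzero coordinate of $h\in\Gamma$, then $u_i(g+h)=-u_i(g)$.

Let $W$ be the vector space of tuples $(w_1,\dots,w_L)$ with $w_i\colon\Gamma\to\mathbb R^{D_i}$ and $w_i(g+s_i)=-w_i(g)$. The group $\Gamma$ also acts on $W$ by translation, and $\dim W=\dim M$.

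**Step 2 (the equations).** For $u\in M$ and $g\in\Gamma$ define
$$x_u(g)=\frac1{2^L-1}\sum_{l=1}^L2^{l-1}u_l(g)\in B^k .$$
In $x_u(g)-x_u(g+s_i)$, the terms with $l>i$ cancel by (1). Therefore
$$\|x_u(g)-x_u(g+s_i)\|\ge\frac{2^i-\sum_{l=1}^{i-1}2^l}{2^L-1}=\frac2{2^L-1}.$$
Define a continuous equivariant map $\Theta\colon M\to W$ by
$$\Theta_i(u)(g)=\Phi_i(x_u(g))-\Phi_i(x_u(g+s_i)).$$
If $\Theta(u)=0$, then $x=x_u(0)$ and $y_i=x_u(s_i)$ prove the lemma. By (A6), it suffices to exhibit a smooth equivariant map $\Psi\colon M\to W$ whose zeros are regular and form a single orbit.

**Step 3 (the model).** Write $u_i(g)=\big(t_i(g),(z_{i,a}(g))_a\big)$ according to the definition of $E_i$. Fix unit vectors $v_i\in\mathbb R^{D_i}$, and set
$$\varphi_i(g)=\sum_{a\in\{\pm1\}^{i-1}}\Big(\prod_{l<i}\frac{1+a_l\,t_l(g)}2\Big)z_{i,a}(g)\;+\;\Big(\sum_{l<i}2^l\,t_l(g)\Big)v_i,$$
$$\Psi_i(u)(g)=\varphi_i(g)-\varphi_i(g+s_i).$$
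Then $\Psi\colon M\to W$ is smooth and equivariant.

**Step 4 (its zeros).** Suppose that $\Psi(u)=0$. We prove the following statement by induction on $i$; it is empty for $i=0$.

> $(\mathrm H_i)$ For each $l\le i$, all $z_{l,a}$ vanish identically, and $t_l(g+s_p)=t_l(g)$ for every $g$ and every $p\le i$ with $p\ne l$.

Assume $(\mathrm H_{i-1})$. Each $g$ then has a label $a(g)=(t_1(g),\dots,t_{i-1}(g))\in\{\pm1\}^{i-1}$. Adding $s_p$ with $p<i$ changes exactly the $p$-th sign. Thus every label occurs on every coset of $\langle s_1,\dots,s_{i-1}\rangle$. Moreover,
$$\varphi_i(g)=z_{i,a(g)}(g)+\Big(\sum_{l<i}2^la_l(g)\Big)v_i .$$
The first term has norm at most $1$. For different labels, the coefficients of $v_i$ differ by at least $4$. So $\Psi_i(u)(g)=0$ forces $a(g+s_i)=a(g)$, and then (1) gives
$$0=\Psi_i(u)(g)=2z_{i,a(g)}(g).$$
Since $u_i$ is constant on each of the cosets above, and all labels occur there, every $z_{i,a}$ vanishes. Together with (1), this proves $(\mathrm H_i)$.

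By $(\mathrm H_L)$ and (1), every zero has $z=0$ and $t_i(g)=\epsilon_i(-1)^{g_i}$ for some signs $\epsilon_1,\dots,\epsilon_L$. Conversely, these $2^L$ points of $M$ are zeros of $\Psi$. They form a single orbit.

**Step 5 (regularity).** At a zero, every $u_i(g)$ is a pole of its sphere, so every tangent vector has $\dot t=0$. The derivative of $\Psi_i(u)(g)$ along a tangent vector is therefore $2\dot z_{i,a(g)}(g)$. If these all vanish, then $\dot z=0$ by the coset argument of Step 4. So the derivative is injective. It is invertible because $\dim M=\dim W$. ∎

*Proof of Theorem 2.* It remains to prove the lower bound, which is trivial if $m=0$. Let $m\ge1$, and put $L=\lfloor\log_2m\rfloor+1$ and $q_i=\lfloor m/2^{i-1}\rfloor$ for $i\le L$. A binary digit $2^b$ of $m$ contributes $2^{b+1}-1$ to $\sum_iq_i$. Hence
$$q_1+\dots+q_L=2m-\alpha(m).$$

Consider an autoencoder with at most this many charts and with error $\varepsilon$. By repeating a chart, we may assume that it has exactly this many. Divide the charts into groups of sizes $q_1,\dots,q_L$.

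Let $\iota\colon B^k\to K$ be a disk of radius $r$. Let $\Phi_i$ list the maps $F_c\circ\iota$ and $\lambda_c\circ\iota$ for all charts $c$ in group $i$. Its target has dimension $D_i=q_i(d+1)$, and
$$2^{i-1}D_i\le m(d+1)\le k-1 .$$
Take $x,y_1,\dots,y_L$ from Lemma 5. Some chart $c$ satisfies $\lambda_c(\iota(x))\le\varepsilon$; let $i$ be its group. Then $\iota(x)$ and $\iota(y_i)$ have the same code and the same error under chart $c$. Both therefore lie within $\varepsilon$ of the same output, and
$$2\varepsilon\ \ge\ \|\iota(x)-\iota(y_i)\|\ \ge\ \frac{2r}{2^L-1}\ \ge\ \frac{2r}{2m-1}.\qquad∎$$

## 4 Illustration

For a closed surface, the construction of §2 can be drawn. The complex $Y_1$ is a spanning forest of a fine cell decomposition together with the critical edges, and $Y_2$ is a forest in the dual graph. This is a version of the tree–cotree decomposition (Eppstein, 2003).

The second encoder draws $Y_2$ in the plane without crossings. The first draws its forest without crossings and then adds the critical edges as arcs avoiding the forest. These arcs may cross each other, but all of them decode to nearly the same point of the surface. In this way two planar charts reconstruct $\mathbb{RP}^2$, although its exact atlases need three.

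The table illustrates Theorem 2 for $k=1024$. Its bounds apply to the cube and to every other compact smooth manifold of that dimension. By Theorem 3, $\mathbb{RP}^{1024}$ attains the last column.

| $d$ | Borsuk–Ulam lower bound | Lower bound of Theorem 2 | Upper bound of Theorem 2 |
|---|---|---|---|
| 3 | 257 | 503 | 513 |
| 7 | 129 | 248 | 257 |
| 31 | 33 | 58 | 65 |

## 5 The upper bounds cannot be improved in general

One may ask whether the latent dimension in Theorem 1 can be lowered, or whether the upper bound in Theorem 2 is wasteful for odd $d$. Both questions are answered by merging the charts.

**Lemma 6.** *If a $(q,d)$-autoencoder has error less than $\varepsilon$ on a compact set $K$, then so does a single autoencoder with latent dimension $q(d+1)-1$.*

*Proof.* On $K$, normalize the functions $\max\{\varepsilon-\lambda_i,0\}$ to continuous weights $w_i$ with sum one. Let $F$ be a continuous extension of $(F_1,\dots,F_q,w_1,\dots,w_{q-1})$ to $\mathbb R^n$. Put $G(z,w)=\sum_iw_iG_i(z_i)$, where $w_q=1-\sum_{i<q}w_i$. For $x\in K$, the point $G(F(x))$ is a convex combination of points within $\varepsilon$ of $x$. ∎

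Lemma 6 and the Borsuk–Ulam theorem on the boundary of a $k$-disk give the classical bound quoted in Remark 2. For particular $K$ one obtains more. Part (b) below uses the reach argument of Kvalheim and Sontag, with cup powers in place of top homology.

**Theorem 3.**

*(a) Let $K$ be the $k$-skeleton of a $(2k+2)$-simplex, and let $\delta$ be the least distance between disjoint faces of $K$. If $q(d+1)\le2k+1$, then every $(q,d)$-autoencoder has error at least $\delta/2$.*

*(b) Let $k\ge2$ be a power of two, and let $K\subseteq\mathbb R^n$ be a smoothly embedded $\mathbb{RP}^k$. If $q(d+1)\le2k$, then every $(q,d)$-autoencoder has error at least $r_K$.*

*In both cases, two charts require $d\ge k$, and $q(K,d)=\lceil 2(k+1)/(d+1)\rceil$ for every odd $d$.*

*Proof.* (a) Otherwise Lemma 6 gives a single autoencoder with latent space $\mathbb R^{2k}$ and error less than $\delta/2$. Its encoder cannot identify points of disjoint faces. This contradicts (A7).

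(b) Otherwise Lemma 6 gives a single autoencoder $(F,G)$ with latent space $\mathbb R^{2k-1}$ and error less than $r_K$. Let $N$ be the open $r_K$-neighborhood of $K$, and let $\pi\colon N\to K$ be the continuous nearest-point map. The segment from $x\in K$ to $G(F(x))$ lies in $N$. Hence $\pi\circ G\circ F$ is homotopic to the identity of $K$.

Choose a compact polyhedron $P$ with $F(K)\subseteq P\subseteq G^{-1}(N)$. Let $a$ generate $H^1(K;\mathbb Z_2)$, and put $b=(\pi\circ G|_P)^*a$. Then $F^*(b^k)=a^k\ne0$, which contradicts (A8).

In both cases, arbitrarily small error requires $q(d+1)\ge2k+1$. For $q=2$ this gives $d\ge k$. For odd $d$ the left side is even, so $q(d+1)\ge2k+2$, matching Theorem 2. ∎

## 6 Discussion

Theorem 1 settles the number of charts needed at the intrinsic dimension. Neither the number of charts nor the latent dimension in it can be reduced in general. Theorems 2 and 3 show that, with smaller latent spaces, each chart accounts for about $d/2$ dimensions of the data, even when the data are flat.

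Earlier counts of autoencoder charts concern exact atlases. Paluzo-Hidalgo and Ike (2026) observe that a closed manifold needs at least two charts, and they relate the number of charts to good covers. Their aim is to recover the tangent bundle, which takes more structure than reconstruction does. Our encoders collapse the manifold at scales below $\varepsilon$, and this is how they avoid the characteristic classes that obstruct exact atlases.

Corollary 1, and with it the odd-dimensional case of Theorem 1, is a direct combination of classical tools. These are the colored covers of Ostrand (1965), the local joins of Gromov (1988) and Balitskiy and Berdnikov (2020), and general position. The bound $q(d+1)\ge k+1$ also follows from Gromov's argument on Urysohn widths. Colored covers underlie the adaptive continuous measurements of Krieg, Novak and Ullrich (2024), for which Ullrich (2026) proved a lower bound of Borsuk–Ulam type. That model allows several rounds of unrestricted branching, whereas ours counts the branches of a single decision.

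To our knowledge, the even-dimensional case of Theorem 1, Lemma 5 and the lower bound of Theorem 2 are new. The proof of Lemma 5 borrows two devices. Sums of points on spheres of separated radii appear in the study of configuration spaces (Hung, 1990). Counting the zeros of an equivariant model modulo two is standard (Ramos, 1996; Matoušek, 2003, §2.2).

Two gaps remain in Theorem 2. For odd $d$, we do not know whether the term $\alpha(m)$ can be replaced by a constant. For even $d$, we do not know the leading term, which lies between $2k/(d+1)$ and $2k/d$. Already for $d=2$ it is open whether the $k$-cube needs about $2k/3$ charts, about $k$, or something in between.

Finally, our upper bounds are existence results. They do not control network size or Lipschitz constants as $\varepsilon\to0$, and they do not say that training will find the two charts. It would be useful to know how much regularity each additional chart buys, between the two of Theorem 1 and the $k+1$ of an exact atlas.

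## Appendix: Standard results from topology

Facts (A2)–(A5) can be found in Rourke and Sanderson (1972, Chapters 2, 3 and 5).

**(A1) Triangulation and homogeneity.** Every compact smooth manifold is homeomorphic to a finite combinatorial manifold (Whitehead, 1940). In a closed connected smooth manifold of dimension at least two, any finite set can be carried into any nonempty open set by a diffeomorphism (Michor and Vizman, 1994).

**(A2) General position.** A compact polyhedron of dimension at most $j-1$ has a PL embedding in $\mathbb R^{2j-1}$. If $Q\subseteq\mathbb R^{2j}$ is such a polyhedron, then every continuous map $S^{j-1}\to\mathbb R^{2j}\setminus Q$ extends to a map $B^j\to\mathbb R^{2j}\setminus Q$.

**(A3) Faces of balls.** Let $B$ be a PL $(j-1)$-ball in the boundary of a PL $j$-ball $\sigma$. Then $\partial\sigma\setminus\operatorname{int}B$ is a PL $(j-1)$-ball. The identification $B=B\times\{0\}$ extends to a PL homeomorphism $\sigma\to B\times[0,1]$.

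**(A4) Regular neighborhoods.** If a compact polyhedron $P\subseteq\mathbb R^N$ is obtained from $Q$ by expansions, then a regular neighborhood of $P$ is also one of $Q$. Both $\mathbb R^N\setminus P$ and $\mathbb R^N\setminus Q$ deformation retract onto the complement of its interior.

**(A5) Dual cells.** Let $X$ be a polyhedral subdivision of a closed combinatorial $k$-manifold. The dual of a cell $\sigma$ is the subcomplex of the barycentric subdivision spanned by the barycenters of the cells containing $\sigma$. It is a PL ball of dimension $k-\dim\sigma$. Its boundary is the union of the duals of the cells properly containing $\sigma$.

**(A6) Counting zeros.** Let a finite group $\Gamma$ act freely and smoothly on a closed manifold $M$, and linearly on a real vector space $W$ with $\dim W=\dim M$. Suppose that some smooth equivariant map $M\to W$ has $0$ as a regular value and an odd number of orbits of zeros. Then every continuous equivariant map $M\to W$ has a zero. Indeed, such maps are sections of the bundle $(M\times W)/\Gamma\to M/\Gamma$, and the hypothesis says that its top Stiefel–Whitney number is one.

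**(A7) The van Kampen–Flores theorem.** Every continuous map from the $k$-skeleton of a $(2k+2)$-simplex to $\mathbb R^{2k}$ identifies two points lying in disjoint faces (Matoušek, 2003, Chapter 5).

**(A8) Thom's embedding obstruction.** If $k\ge2$ is a power of two and $P\subseteq\mathbb R^{2k-1}$ is a compact polyhedron, then $b^k=0$ for every $b\in H^1(P;\mathbb Z_2)$ (Thom, 1952; Steenrod and Epstein, 1962, Chapter III). Indeed, for $P\subseteq\mathbb R^N$ the conjugate Steenrod square $\chi(\mathrm{Sq}^i)$ vanishes on $H^p(P;\mathbb Z_2)$ when $p+2i\ge N$, and $\chi(\mathrm{Sq}^{k-1})b=b^k$.
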